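\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\far}{\mathrm{far}}
\DeclareMathOperator{\rank}{rank}

\title{On running adaptive fast multipole methods\\ on a uniform tree in one more dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform fast multipole method has a complete tree and a fixed stencil, whereas in adaptive methods the communication pattern depends on the points. We prove that any $N$ points in $\R^D$ can be distributed evenly over the uniform tree of dimension $D+1$ so that the matrix of an adaptive method on dyadic cubes is applied exactly by the uniform method. The number of coefficients per box grows by a factor depending only on $D$. The translation matrices depend on the points, and the set-up cost is not estimated. The extra dimension is necessary for every $D$: for the kernel $1/\|x-x'\|$ and suitable points, a uniform tree of dimension at most $D$, with $O(N)$ leaves and $O(1)$ points per leaf, needs $(\log N)^{\Omega(1)}$ coefficients per box to reach entrywise relative error $1/2$.
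\end{abstract}

\section{Motivation}

This paper concerns the data structure behind fast multipole methods (FMMs) for the sums
\begin{equation}\label{eq:sum}
 \Phi(x_i)=\sum_{j\ne i}G(x_i,x_j)\,q_j,\qquad x_i\in\R^D,\quad i=1,\dots,N.
\end{equation}
The uniform FMM \cite{GR} works on a complete tree with one fixed stencil, and it is efficient when the points are evenly spread. The adaptive FMM \cite{CGR} can be made to evaluate \eqref{eq:sum} in $O(N)$ operations for every distribution \cite{CK,PD}, and its communication graph has good partitions \cite{Teng}. Its tree and interaction lists depend on the points, however, which is a real handicap on data-parallel hardware \cite{GD}.

Engblom \cite{E} proposed a compromise. Splitting at medians gives a complete tree with equal loads and communication within levels only, while a variable stencil is determined by the $\theta$-criterion (see Section~\ref{sec:impl}). The method performs well \cite{GE,BE}, but its complexity estimates presuppose a regular mesh. Some such assumption is needed. Among the collinear points $\rho,\rho^2,\dots,\rho^N$, with $\rho$ large, no two disjoint sets of at least two points each satisfy the criterion, and the work is then quadratic. This raises the question of whether the regularity of the uniform method is available for \emph{all} point sets at the price of a constant factor.

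We show that it is, fixed stencil included, provided that the uniform tree has dimension $D+1$ (Theorem~\ref{thm:upper}). We also show that it is not when the dimension is $D$ or less (Theorem~\ref{thm:lower}). The boxes of the uniform tree are not regions of $\R^D$; they are only addresses to which points are assigned. The first result is an existence theorem with large constants, and it does not bound the cost of finding the assignment.

The closest earlier results known to us come from outside the FMM literature. Stong \cite{Stong} constructed $(D/n)$-H\"older bijections $\mathbf Z^D\to\mathbf Z^n$ for $D\le n$; see \cite{BP} for a continuous version. These fold a lattice into a lattice, while we have to fold an arbitrary set with no bound on its range of scales. Matsubayashi \cite{Mat} embedded bounded-degree graphs with separators of size $O(N^{1-1/D})$ into grids of dimension greater than $D$ with constant congestion. The threshold is the same as ours, but congestion permits arbitrary routes and does not bound far-field ranks. Our upper bound uses Moser's flow \cite{Moser}. The lower bound is inspired by Leighton's tree of meshes \cite{Leighton}, and its summation over scales is in the spirit of Bonk and Saksman \cite{BS}.

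The precise statements are given in Section~\ref{sec:defs}, and the upper bound is proved in Section~\ref{sec:analysis}. Section~\ref{sec:impl} turns it into an evaluation algorithm, and Section~\ref{sec:sharp} proves the lower bound.

\section{Layouts and rank assumptions}\label{sec:defs}

Let $X\subset[0,1)^D$ consist of $N$ distinct points, and let matrices be indexed by $X$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm; distances refer to the former unless stated otherwise. A \emph{cube} is a half-open dyadic subcube $Q$ of $[0,1)^D$, with side $\ell(Q)$, center $c(Q)$ and concentric dilates $2Q$ and $3Q$. Distinct cubes of equal size are \emph{neighbors} if their closures meet. Two cubes are \emph{adjacent} if they are neighbors or if one is a child of the other.

All that we use about an adaptive FMM is the following property of its matrix.

\begin{definition}[Adaptive rank]
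A matrix $A$ has \emph{adaptive rank} at most $k$ if, for every cube $Q$, both $A[X\cap Q,\,X\setminus3Q]$ and $A[X\setminus3Q,\,X\cap Q]$ have rank at most $k$.
\end{definition}

The dyadic subcubes of $I=[0,1]^n$ are called \emph{boxes}, with boundaries allocated so that each level partitions $I$. A box on level $l$ has side $2^{-l}$, and an \emph{$r$-box} is one of side $r$.

\begin{definition}[Layout and uniform rank]
A \emph{layout} of dimension $n$ and depth $L$ assigns each point of $X$ to a box on level $L$, called a \emph{leaf}. For a box $B$ on a level $l\le L$, let $X_B$ be the set of points whose leaf lies in $B$. Let $X_B^\far$ be the set of points whose leaf lies neither in $B$ nor in a neighbor of $B$. A matrix $A$ has \emph{uniform rank} at most $k$ if both $A[X_B,X_B^\far]$ and $A[X_B^\far,X_B]$ have rank at most $k$ for every such $B$.
\end{definition}

Uniform rank at most $k$ means precisely that $A$ can be applied by the $n$-dimensional uniform FMM with $k$ coefficients per box and box-dependent translation matrices. We recall this in Section~\ref{sec:impl}.

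\begin{theorem}\label{thm:upper}
Let $n>D\ge1$. There is a constant $C_0=C_0(D,n)$ such that, for every $X$ and every $L\ge0$ with $2^{nL}\le N$, some layout of dimension $n$ and depth $L$ has the following properties.
\begin{enumerate}
\item[(i)] Every box on a level $l\le L$ holds $\lfloor 2^{-nl}N\rfloor$ or $\lceil 2^{-nl}N\rceil$ points.
\item[(ii)] For every $k\ge1$, every matrix of adaptive rank at most $k$ has uniform rank at most $C_0k$.
\end{enumerate}
\end{theorem}

The layout depends on the points only, so one layout serves all kernels and all tolerances. In the converse we allow unequal loads, empty leaves and any approximating matrix.

\begin{theorem}\label{thm:lower}
Let $1\le n\le D$ and $G(x,x')=\|x-x'\|^{-1}$. There are $c=c(D)>0$ and sets $X\subset[0,1)^D$ of arbitrarily large size $N$ with the following property. Suppose that a layout of dimension $n$ has at most $kN$ leaves and at most $k$ points in each leaf. Suppose also that a matrix $A$ of uniform rank at most $k$ satisfies $|A(x,x')-G(x,x')|\le G(x,x')/2$ for all $x\ne x'$. Then
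\[
 k\ge c\,(\log N)^{1/(3D+1)}.
\]
\end{theorem}

Throughout, $C$ and $c$ denote positive constants that depend only on $D$ and $n$ and may change from line to line.

\section{Analysis}\label{sec:analysis}

The points are moved into $I$ with successively finer accuracy. Two things must be controlled at every scale. The points have to remain exactly evenly spread, since a constant loss per scale would accumulate. The cubes at which the map tears $\R^D$ apart have to remain sparse. Improving the accuracy by a factor $\Lambda$ multiplies the number of such cubes by about $\Lambda^D$ and the number of boxes by $\Lambda^n$, and this is where $n>D$ enters.

\subsection{Placements}

Call $z_1,\dots,z_N\in I$ \emph{$r$-balanced} if there are probability measures $\tau_i$ on $I$, with $\tau_i$ supported within distance $r$ of $z_i$, whose sum is $N$ times Lebesgue measure.

\begin{definition}[Placement]
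Let $r\le1$ be a power of two. A \emph{placement at scale $r$} with parameter $K$ consists of a finite set $S$ of \emph{deleted} cubes, containing $[0,1)^D$, and a \emph{position} $y(Q)\in I$ for each of the remaining, \emph{free}, cubes. A free cube adjacent to a deleted cube is a \emph{frontier} cube. We require the following.
\begin{enumerate}
\item[(P1)] A free child of a free cube has the position of its parent. The positions of free neighbors differ by at most $r$.
\item[(P2)] Every $r$-box contains the positions of at most $K$ frontier cubes.
\item[(P3)] The points $y(x)$, $x\in X$, are $r$-balanced. Here $y(x)$ is the common position of all sufficiently small cubes containing $x$.
\end{enumerate}
\end{definition}

If $K\ge 2^D$, deleting only $[0,1)^D$ and taking $y$ constant gives a placement at scale $1$. The main step is the following.

\begin{lemma}[Refinement]\label{lem:refine}
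Let $n>D$. There are a power of two $\Lambda\ge2$ and a number $K\ge2^D$, depending only on $D$ and $n$, with the following property. If $y$ is a placement at scale $r$ with parameter $K$, and $Nr^n\ge2^{D+3}K$, then there is a placement $y'$ at scale $r/\Lambda$ with parameter $K$ such that $|y'(x)-y(x)|\le9r$ for all $x\in X$.
\end{lemma}

\subsection{A flattening map}

We first show that a balanced configuration can be perturbed so as to become exactly uniform on average. Let $\pi(t)$ be the distance from $t\in\R$ to the nearest even integer. We apply $\pi$ to vectors coordinatewise.

\begin{lemma}\label{lem:flat}
Let $0<r\le1$ and let $z_1,\dots,z_N$ be $2r$-balanced. There is a map $H:I\times[0,1]^{4n}\to I$ such that
\begin{equation}\label{eq:H}
 |H(z,u)-z|\le8r,\qquad |H(z,u)-H(z',u')|\le C(|z-z'|+r|u-u'|).
\end{equation}
Moreover, for uniformly distributed $u$, each $H(z,u)$ has a density bounded by $Cr^{-n}$, and the laws of $H(z_1,u),\dots,H(z_N,u)$ sum to $N$ times Lebesgue measure.
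\end{lemma}

\begin{proof}
Write $u=(u^1,\dots,u^4)$ with $u^i\in[0,1]^n$, and put $g(u)=3r\sum_i(u^i-\frac12\mathbf 1)$. For uniform $u$, the density $\kappa$ of $g(u)$ is a product of cubic B-splines. It is $C^2$, even in each coordinate and supported in $|x|\le6r$. It satisfies $\kappa\le Cr^{-n}$ and $|\nabla\kappa|\le Cr^{-n-1}$, and $\kappa\ge cr^{-n}$ for $|x|\le3r$.

Let $\Gamma$ be the group generated by the reflections in the hyperplanes $x_i=j$, $j\in\mathbf Z$. The map $\pi$ is $\Gamma$-invariant, and $I$ is a fundamental domain. The measure
\[
 \gamma=\frac1N\sum_{\omega\in\Gamma}\sum_{i=1}^N\delta_{\omega z_i}\otimes\omega_*\tau_i
\]
lives on pairs $(z,w)$ with $|z-w|\le2r$, and its second marginal is Lebesgue measure on $\R^n$. For $0\le t\le1$ put
\[
 \sigma_t(x)=\int\kappa(x-z-t(w-z))\,d\gamma,\qquad
 F_t(x)=\int(w-z)\,\kappa(x-z-t(w-z))\,d\gamma .
\]
Then $\partial_t\sigma_t+\operatorname{div}F_t=0$ and $\sigma_1=1$. The pairs with $|w-x|\le r$ give $\sigma_t(x)\ge c$. Only pairs with $|w-x|\le8r$ contribute at all, so $|\nabla\sigma_t|\le C/r$ and $|\nabla F_t|\le C$. Hence the field $v_t=F_t/\sigma_t$ satisfies $|v_t|\le2r$ and $|\nabla v_t|\le C$.

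The time-one flow $\Psi$ of $v_t$ moves points by at most $2r$, and both $\Psi$ and $\Psi^{-1}$ are $C$-Lipschitz. By the continuity equation, $\Psi$ carries $\sigma_0\,dx$ to $dx$. The flow commutes with $\Gamma$, so it preserves each reflecting hyperplane, and $\Psi(I)=I$.

Define $H(z,u)=\pi\Psi(z+g(u))$. The bounds \eqref{eq:H} are immediate. The variable $\Psi(z+g(u))$ has density at most $Cr^{-n}$ and ranges over at most $C$ copies of $I$, which gives the density bound. Finally, for continuous $f$ on $I$ the function $f\circ\pi\circ\Psi$ is $\Gamma$-invariant, so
\[
 \frac1N\sum_i\Ex f(H(z_i,u))
 =\frac1N\sum_i\int_{\R^n}f(\pi\Psi(x))\kappa(x-z_i)\,dx
 =\int_If(\Psi(x))\sigma_0(x)\,dx=\int_If\,dx.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:refine}}

We use a power of two $\lambda\ge2$, which in Step 2 is taken to be a fixed multiple of $\Lambda$. In Step 3 we fix $\Lambda$ first and $K$ last. Constants $C$ depend on none of these, while $C_\Lambda$ may depend on $\Lambda$ but not on $K$. Put $m=Nr^n/K\ge2^{D+3}$. By (P3), an $r$-box contains the positions of at most $3^nKm$ points.

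\medskip\noindent\emph{Step 1: anchors.}
The \emph{zone} of a cube $Q$ is
\[
 Z(Q)=\{R\subset3Q:\ \ell(Q)/\lambda\le\ell(R)\le\ell(Q)\}.
\]
It consists of at most $C\lambda^D$ cubes. Consider a finite set of free cubes, called \emph{anchors}, that includes the frontier. The \emph{owner} of a free cube or of a point is the smallest anchor containing it. An ascent from a free cube meets a frontier cube before it meets a deleted one. Therefore the owner exists, all cubes on the way to it are free, and every object has the position of its owner. A free cube is \emph{marked} if it lies in the zone of an anchor or is adjacent to a cube in such a zone.

Let $t$ be the largest number of anchors positioned in one $r$-box. We claim that
\begin{equation}\label{eq:marked}
 \text{each $r$-box contains the positions of at most $C_1\lambda^Dt$ marked cubes,}
\end{equation}
with $C_1=C_1(D,n)\ge1$. Let $R$ be a free cube in the zone of an anchor $Q$. The cube $R^*\supset R$ of side $\ell(Q)$ is $Q$ or a neighbor of $Q$. If all cubes from $R$ up to $R^*$ are free, then $|y(R)-y(Q)|\le r$. Otherwise the owner of $R$ is smaller than $Q$, so $R$ lies in the zone of its owner. In both cases $R$ lies in the zone of an anchor positioned within $r$ of $y(R)$. A marked cube outside all zones is not an anchor, hence not a frontier cube, so it is adjacent to a \emph{free} cube in a zone. Each marked cube can thus be charged to an anchor positioned within $2r$ of it, with at most $C\lambda^D$ charges per anchor. This proves \eqref{eq:marked}.

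Put $\varepsilon=2^{-D-2}$ and $M=2C_1\lambda^D/\varepsilon$. Give each point the weight $1/m$ and each marked cube the weight $1/M$. The \emph{load} of an anchor is the total weight that it owns. Start with the frontier as the set of anchors, and repeat the following while some anchor $O$ has load greater than $1$.

For $R\subset O$, let $w(R)$ be the weight that is contained in $R$ and owned by $O$. All sufficiently small cubes have $w(R)\le1/m<\varepsilon$, so there is a smallest $R$ with $w(R)\ge\varepsilon$. It satisfies $w(R)\le2^D\varepsilon+1/M\le1/2$. Thus $R\ne O$. Since $R$ contains something owned by $O$, it is free and is not an anchor. Make $R$ an anchor. It takes over the weight $w(R)$, and $O$ retains more than $1/2$. Newly marked cubes only increase the loads.

Every added anchor therefore has load at least $\varepsilon$ at all later times. By (P2) and \eqref{eq:marked},
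\[
 t\le K+\frac1\varepsilon\Bigl(3^nK+\frac{C_1\lambda^Dt}{M}\Bigr)=\Bigl(1+\frac{3^n}{\varepsilon}\Bigr)K+\frac t2 .
\]
So $t\le CK$ throughout, and the process terminates. At the end,
\begin{equation}\label{eq:load}
 t\le CK,\qquad\text{and each anchor owns at most $m$ points and $M$ marked cubes.}
\end{equation}

\medskip\noindent\emph{Step 2: new positions.}
Let $S'$ be the union of $S$ and the zones of all anchors. Since $S'$ contains the old frontier, every frontier cube of $S'$ is marked.

For each anchor $Q$ choose cutoffs $\alpha_Q,\beta_Q:\R^D\to[0,1]$ with Lipschitz constant $C/\ell(Q)$ as follows. The function $\alpha_Q$ equals $1$ on $\overline Q$ and vanishes outside $2Q$. The function $\beta_Q$ equals $1$ on $\overline{2Q}$ and vanishes outside the interior of $3Q$. Let the $\xi_Q$ be independent and uniform on $[-1,1]^{4n}$, and order the anchors by nonincreasing size.

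Given $s>0$ and $x\in\R^D$, start from $z=0$ and $u=0$. For each anchor $Q$ with $\ell(Q)\ge s$ in turn, perform the update
\begin{equation}\label{eq:update}
 z\leftarrow(1-\alpha_Q(x))z+\alpha_Q(x)y(Q),\qquad
 u\leftarrow\pi\bigl((1-\alpha_Q(x))u+\beta_Q(x)\xi_Q\bigr).
\end{equation}
Denote the results by $z_s(x)\in I$ and $u_s(x)\in[0,1]^{4n}$. Only the second is random.

Fix $R\notin S'$ with owner $O$, and let $s=\ell(R)$ and $x\in\overline R$. The update by $O$ resets $(z,u)$ to $(y(O),\pi(\xi_O))$. A later anchor $Q$ has an effect only if $\ell(Q)\ge\ell(R)$ and $R\subset3Q$. Call $O$ and these later anchors \emph{active} for $R$. We record four facts.

\begin{enumerate}
\item[(a)] If $Q$ is active for $R$, then $\ell(Q)>\lambda\ell(R)$, because $R\notin Z(Q)$. Consequently, if the parent of $R$ is also outside $S'$, it has the same active anchors as $R$.

\item[(b)] If $Q$ is active for $R$, the ancestor of $R$ of side $\ell(Q)$ is $Q$ or a neighbor of $Q$. It lies between $R$ and $O$, so it is free and owned by $O$. Hence $|y(Q)-y(R)|\le r$. Furthermore, the cubes for which a given $Q$ is active have at most $3^D$ different owners.

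\item[(c)] On $\overline R$ we have $|z_s-y(R)|\le r$, and the oscillations of $z_s$ and $u_s$ are at most $Cr/\lambda$ and $C/\lambda$, respectively. The first bound follows from (b) and convexity. For the others, an update by an active $Q$ increases the Lipschitz constants on $\overline R$ by at most $Cr/\ell(Q)$ and $C/\ell(Q)$. There are at most $3^D$ active anchors of each size, so (a) gives a convergent geometric series.

\item[(d)] For each $x\in\overline R$, the variable $u_s(x)$ is uniformly distributed. This is true after the update by $O$, and we check coordinatewise that later updates preserve it. If $\alpha_Q(x)>0$, then $\beta_Q(x)=1$ and $\xi_Q$ is uniform over a period of $\pi$. If $\alpha_Q(x)=0$, we use that $\pi$ is even and $\xi_Q$ is symmetric. The law of $\pi(u+\beta_Q(x)\xi_Q)$ is then unchanged when $u$ is given a random sign, and the signed variable is uniform over a period.
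\end{enumerate}

For $R\notin S'$, let $R_0$ be the last cube reached when ascending from $R$ without entering $S'$, and put
\[
 z(R)=z_{\ell(R_0)}(c(R_0)),\qquad u(R)=u_{\ell(R_0)}(c(R_0)).
\]
By (a), the pairs $(z_{\ell(R)},u_{\ell(R)})$ and $(z_{\ell(R_0)},u_{\ell(R_0)})$ agree on $\overline R$. By (c) for $R_0$, the functions $z_{\ell(R)}$ and $u_{\ell(R)}$ therefore stay within $Cr/\lambda$ and $C/\lambda$ of $z(R)$ and $u(R)$ on $\overline R$. Neighbors $R,R'\notin S'$ have the same size and a common boundary point, so
\begin{equation}\label{eq:nbr}
 |z(R)-z(R')|\le Cr/\lambda,\qquad |u(R)-u(R')|\le C/\lambda .
\end{equation}

For $x\in X$, let $z(x)$ be the value of $z(R)$ on the small cubes containing $x$. By (c) and (P3) these points are $2r$-balanced. Let $H$ be the map that Lemma~\ref{lem:flat} provides for them, and define
\[
 y'(R)=H(z(R),u(R)),\qquad R\notin S'.
\]
Then $|y'(R)-y(R)|\le9r$. Take $\lambda=C_2\Lambda$, where $C_2=C_2(D,n)$ is a sufficiently large power of two. By \eqref{eq:H} and \eqref{eq:nbr}, property (P1) then holds at scale $r/\Lambda$ for every outcome of the $\xi_Q$.

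\medskip\noindent\emph{Step 3: choosing the outcome.}
Put $h=r/(2\Lambda)$. For an $r$-box $b$ and an $h$-box $b'$, let $P(b,b')$ be the number of points with old position in $b$ and new position in $b'$. Let $P^*(b,b')$ be the corresponding number of frontier cubes of $S'$. Both counts vanish unless $b'$ is within $9r$ of $b$. This leaves at most $C_\Lambda$ boxes $b'$ for each $b$, and at most $C$ boxes $b$ for each $b'$. By (d), Lemma~\ref{lem:flat}, \eqref{eq:marked} and \eqref{eq:load},
\begin{equation}\label{eq:means}
 \sum_b\Ex P(b,b')=Nh^n,\qquad \Ex P^*(b,b')\le C\lambda^DK\,(h/r)^n\le CK/\Lambda .
\end{equation}
The last inequality uses $n\ge D+1$.

By (b), the counts for $b$ depend only on the $\xi_Q$ with $y(Q)$ within $r$ of $b$, and there are at most $CK$ of these. By (b) and \eqref{eq:load}, changing one of them changes $P(b,b')$ by at most $3^Dm$ and $P^*(b,b')$ by at most $3^DM$. A function of independent variables with bounded differences $c_i$ has variance at most $\frac14\sum c_i^2$ \cite[Chap.~3]{BLM}. The two variances are therefore at most $CKm^2$ and $C_\Lambda K$. By Chebyshev's inequality, the event that one of the bounds
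\begin{equation}\label{eq:dev}
 |P(b,b')-\Ex P(b,b')|\le K^{2/3}m,\qquad |P^*(b,b')-\Ex P^*(b,b')|\le K^{2/3}
\end{equation}
fails for a given $b$ and some $b'$ has probability at most $C_\Lambda K^{-1/3}$. Each of these events shares variables with at most $7^n$ others.

The Lov\'asz local lemma \cite[Chap.~5]{AS} states that finitely many events of probability at most $p$, each independent of the family of all but $d$ of the others, can all be avoided if $ep(d+1)\le1$. For large $K$ we may thus fix an outcome for which \eqref{eq:dev} holds for all $b$ and $b'$.

An $(r/\Lambda)$-box now contains the positions of at most $CK/\Lambda+CK^{2/3}$ frontier cubes. Fix $\Lambda$ so that the first term is at most $K/2$. Then (P2) holds for large $K$.

It remains to verify (P3). For fixed $b$, the deviations $P(b,b')-\Ex P(b,b')$ sum to zero and are supported on a rectangle of at most $C_\Lambda$ boxes $b'$. They can be cancelled by a flow across the inner faces of this rectangle, with at most $C_\Lambda K^{2/3}m$ across each face. Each face lies in at most $C$ such rectangles. Summing over $b$ and using \eqref{eq:means}, we obtain a flow that leaves exactly the mass $Nh^n=Km/(2\Lambda)^n$ in each $h$-box. For large $K$, it carries at most $Nh^n/(4n)$ across each face.

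It follows that each $h$-box initially holds at least $Nh^n/2$ points and sends out a mass of at most $Nh^n/2$. It can therefore supply its outflow by taking equal fractions of its own points. Spread every fraction, whether moved or not, uniformly over the box in which it ends. This defines measures $\tau_x$ that are supported within $2h=r/\Lambda$ of $y'(x)$ and sum to $N$ times Lebesgue measure. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $r_j=\Lambda^{-j}$. Starting from the placement at scale $1$, apply Lemma~\ref{lem:refine} for as long as possible. This gives placements $y_0,\dots,y_J$ at scales $r_0,\dots,r_J$, where $Nr_J^n<2^{D+3}K$. From here on, constants may depend on $\Lambda$ and $K$.

Let the $\tau_x$ be the measures in (P3) for $y_J$. Send the amount $\tau_x(B)$ from each point $x$ to each leaf $B$, and pass it on up the tree. One unit leaves each point, and $2^{-nl}N$ units pass through each box on level $l$. By the integrality theorem for network flows, there is an integer flow in which the value on every arc is rounded up or down. This flow is a layout satisfying (i). The leaf of $x$ has positive $\tau_x$-measure, so it contains a point $\psi(x)$ within $r_J$ of $y_J(x)$. Summing the displacements gives
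\begin{equation}\label{eq:drift}
 |\psi(x)-y_j(x)|\le18r_j,\qquad0\le j\le J.
\end{equation}

Let $B$ be a box of side $h$. If $h<40r_J$, then $B$ holds at most $C$ points by (i), and there is nothing to prove. Otherwise let $j$ be the first index with $40r_j\le h$, so that $r_j>h/(40\Lambda)$. We work with the placement $y_j$. Let $\mathcal F$ consist of the children of all frontier cubes positioned within $19r_j$ of $B$. By (P2), $\#\mathcal F\le C$. We claim that
\begin{equation}\label{eq:sep}
 \begin{gathered}
 \text{for all $x\in X_B$ and $x'\in X_B^\far$ there is $Q\in\mathcal F$ such that}\\
 \text{one of $x,x'$ lies in $Q$ and the other lies outside $3Q$.}
 \end{gathered}
\end{equation}

Consider the deepest level on which the cubes containing $x$ and $x'$ coincide or are neighbors. Form a path of adjacent cubes which ascends from a small cube containing $x$ to this level, crosses over, and descends to a small cube containing $x'$. By \eqref{eq:drift}, $|y_j(x)-y_j(x')|\ge h-36r_j>r_j$. In view of (P1), the path must contain a deleted cube. The cube just before the first deleted one is a frontier cube positioned within $r_j$ of $y_j(x)$, hence within $19r_j$ of $B$. It contains one of the two points. Its child containing that point lies below the crossing level, so the other point is outside the triple of this child. This proves \eqref{eq:sep}.

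Now take the cubes of $\mathcal F$ together with their neighbors, and classify each point of $X$ by the smallest of these cubes that contains it, if any. There are at most $3^D\#\mathcal F+1$ classes. The class of a point determines whether it lies in $Q$ and in $3Q$, for every $Q\in\mathcal F$. By \eqref{eq:sep}, the classes divide $A[X_B,X_B^\far]$ into at most $(3^D\#\mathcal F+1)^2$ blocks, each a submatrix of some $A[X\cap Q,X\setminus3Q]$ or $A[X\setminus3Q,X\cap Q]$. Each block has rank at most $k$. The same argument applies to $A[X_B^\far,X_B]$, and (ii) follows. \qed

\section{Implementation}\label{sec:impl}

The passage from ranks to an algorithm is standard in the theory of $\mathcal H^2$-matrices \cite{Borm}. Let $A$ have uniform rank at most $k$. Let the columns of $U_B$ be an orthonormal basis for the range of $A[X_B,X_B^\far]$, and define $V_B$ likewise from $A[X_B^\far,X_B]^*$. If $B'$ is a child of $B$, then $X_B^\far\subset X_{B'}^\far$. The restrictions of $U_B$ and $V_B$ to $X_{B'}$ are therefore $U_{B'}$ and $V_{B'}$ times matrices of size at most $k\times k$. These are the downward and upward shifts. If $B$ and $B'$ are distinct boxes on one level and are not neighbors, then $A[X_B,X_{B'}]=U_BM_{B,B'}V_{B'}^*$ with $M_{B,B'}$ of size at most $k\times k$. This is the far-to-local shift.

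The product $Aq$ is thus computed by the loops of the uniform FMM. Each box receives at most $6^n-3^n$ far-to-local shifts from its own level, and neighboring leaves interact directly. With $O(k)$ points in each of $O(N/k)$ leaves, work and storage are $O(Nk)$. Conversely, a uniform FMM with $k$ coefficients per box passes all interactions between $X_B$ and $X_B^\far$ through the coefficients of $B$, so its matrix has uniform rank at most $k$.

We next check the hypothesis of Theorem~\ref{thm:upper} for a concrete adaptive method. Two balls with radii $\rho_1\ge\rho_2$ and Euclidean center distance $d$ satisfy the \emph{$\theta$-criterion} of \cite{E} if $\rho_1+\theta\rho_2\le\theta d$, where $0<\theta<1$. Let $G$ be smooth off the diagonal. For $x\ne x'$, take the largest pair of equally sized cubes containing $x$ and $x'$ whose circumscribed balls satisfy the criterion. Let $A_{p,\theta}(x,x')$ be the Taylor polynomial of $G$ about their centers, of degree $p$ in each of the two arguments, and let $A_{p,\theta}(x,x)=0$.

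\begin{corollary}
For every $X$, the matrix $A_{p,\theta}$ can be applied exactly by the uniform FMM of dimension $D+1$, with loads that differ by at most one on each level. Once the layout and the matrices of the method are given, this takes $O(\theta^{-D}(p+1)^D)$ coefficients per box and $O(N\theta^{-D}(p+1)^D)$ operations. The constants depend only on $D$.
\end{corollary}

\begin{proof}
Given a cube $Q$, divide it into $O(\theta^{-D})$ equal cubes $R$ of side at most $\theta\ell(Q)/\sqrt D$. If $x'\notin3Q$, then $R$ and the cube of the same size containing $x'$ satisfy the criterion. The pair of cubes selected for $(x,x')$ is therefore the same for all $x\in R$, and $A_{p,\theta}(\cdot,x')$ is a polynomial of degree at most $p$ on $X\cap R$. The same holds with the arguments exchanged. So the adaptive rank is at most $k=C\theta^{-D}(p+1)^D$. Apply Theorem~\ref{thm:upper} with $n=D+1$ and the largest $L$ for which $2^{-nL}N\ge C_0k$. If there is no such $L$, take $L=0$.
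\end{proof}

Since the matrix is unchanged, every error estimate for the adaptive expansion carries over. In particular, for kernels satisfying the regularity, positivity and invariance assumptions of \cite[Sect.~2]{E}, the estimates of \cite[Sect.~3]{E} bound the relative error of each interaction by a constant times $(p+1)\theta^{p+1}/(1-\theta)^2$.

For given $N$, $p$ and $\theta$, all loops and memory accesses can be fixed before the points are known. The points enter through one permutation and through the entries of the small matrices. Unlike in the classical uniform FMM, these matrices differ from box to box.

\section{Sharpness}\label{sec:sharp}

We now prove Theorem~\ref{thm:lower}. The point set is a binary tree of finely meshed pieces. Small ranks force an energy of the layout to be small, while spreading the tree over a cube of dimension $n\le D$ forces it to be large.

\subsection{The point set}

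Fix a large integer $T$. To each node of the complete binary tree of depth $T$ we attach a \emph{block}, which is a union of cubes called \emph{pads}.

For $D\ge2$, label the nodes $(t,a)$ with $0\le a<2^t$, the children of $(t,a)$ being $(t+1,2a)$ and $(t+1,2a+1)$. The block of $(t,a)$ is the single pad
\[
 2^{-t-1}\bigl([a,a+1)\times[1,2)\times[0,1)^{D-2}\bigr).
\]
These pads are disjoint. The pad of a child has half the side of its parent's pad, and one of its faces lies in a face of the latter.

For $D=1$, the nodes are dyadic intervals and the root is $[1/4,1/2)$. The children of $J$ are the two intervals of length $2^{-T-2}\ell(J)$ that adjoin $J$ on either side. The pads of $J$ are the subintervals of length $2^{-i}\ell(J)$ at distance $2^{-i}\ell(J)$ from an endpoint of $J$, for $2\le i\le2T$. They tile $J$ except for two end pieces of length $2^{-2T}\ell(J)$. All descendants of a child of $J$ lie within $2^{-2T-3}\ell(J)$ of that child, so all pads are disjoint. For $T+4\le i\le2T$, a parent and a child have pads of length $2^{-i}\ell(J)$ that are mirror images in their common endpoint. This gives $T-3$ \emph{mirror pairs}.

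In either case, let $V$ consist of all cubes that lie in a pad and are at most $T$ levels below it. Those exactly $T$ levels below are the \emph{finest}. Let $X$ be the set of centers of the cubes in $V$. Distinct cubes satisfy
\begin{equation}\label{eq:centers}
 |c(Q)-c(Q')|\ge\tfrac12\min\{\ell(Q),\ell(Q')\}.
\end{equation}
Every block contains the same number $\nu\ge2^T$ of finest cubes. We have $N\le2^{T+2}\nu$ and $cT\le\log N\le CT$, and all cubes in $V$ are on levels at most $CT^2$.

Let a layout and a matrix be given as in Theorem~\ref{thm:lower}. We may assume that $k\le T$, and then $L\le CT$. For $Q\in V$, let $\psi(Q)$ be the center of the leaf of $c(Q)$. Join two cubes of $V$ by an \emph{edge} $e$ if their sides differ by at most a factor $2$ and their centers are at distance at most $3\ell_e$, where $\ell_e$ is the larger side. This graph has bounded degree. Define
\[
 \En=\sum_{\text{edges }\{Q,Q'\}}|\psi(Q)-\psi(Q')|^D .
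\]
For a union $W$ of pads, $\En(W)$ denotes the same sum over the edges with both cubes in $W$.

\subsection{Small ranks give small energy}

Fix a box $B$, and consider the edges $e$ with one end (that is, cube center) $x_e\in X_B$ and the other end $x'_e\in X_B^\far$. Say that two such edges $e,f$ \emph{conflict} if an end of $e$ is within Euclidean distance $10\sqrt D\,k\sqrt{\ell_e\ell_f}$ of an end of $f$. Suppose that $k+1$ of them were free of conflicts. The matrix with entries $\sqrt{\ell_e\ell_f}\,A(x_e,x'_f)$ would have diagonal entries of modulus at least $1/(6\sqrt D)$, and other entries of modulus at most $3/(20\sqrt D\,k)$. It would be strictly diagonally dominant, contradicting $\rank A[X_B,X_B^\far]\le k$.

We next count the edges $e$ with $\ell_e\ge\ell_f$ that conflict with a given $f$. Such an edge has an end $c(Q)$ with $\ell(Q)=2^i\ell_f$, $i\ge-1$, within distance $C_3k2^{i/2}\ell_f$ of an end $x$ of $f$. Here $C_3=C_3(D)\ge1$. For fixed $x$ and $i$ there are at most $C(1+k2^{-i/2})^D$ such cubes. The values $i\le i_0=4\log_2(4C_3k)$ thus contribute at most $Ck^D$ in total, and each larger value contributes at most $C$. If two values $i>i'>i_0$ both occur, then \eqref{eq:centers} gives $2^{i'-1}\le2C_3k2^{i/2}$, so $i'\le3i/4$. Since $i\le CT^2$, at most $C\log T$ values above $i_0$ occur. The count is therefore at most $C(k^D+\log T)$.

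Repeatedly select a remaining edge with smallest $\ell_e$, and discard the edges that conflict with it. There can be at most $k$ rounds. Hence at most $Ck(k^D+\log T)$ edges join $X_B$ to $X_B^\far$.

An edge with $2^{1-l}<|\psi(Q)-\psi(Q')|\le2^{2-l}$ and $l\le L$ joins $X_B$ to $X_B^\far$ for one of the $2^{nl}$ boxes $B$ on level $l$. The remaining edges contribute at most $CN2^{-LD}\le Ck$ to $\En$, because $N\le k2^{nL}$. Therefore
\begin{equation}\label{eq:Eup}
 \En\le Ck(k^D+\log T)\sum_{l=0}^L2^{-l(D-n)} .
\end{equation}

\subsection{Spreading the points gives large energy}

For a pad or block $W$, let $Y_W$ be the value of $\psi$ at a uniformly random finest cube in $W$. Write $\|Y\|_D=(\Ex|Y|^D)^{1/D}$, and put $\delta(W,W')=\|Y_W-Y_{W'}\|_D$ with independent samples. This quantity satisfies the triangle inequality. We claim that the blocks $P,P'$ of a parent and a child satisfy
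\begin{equation}\label{eq:link}
 T\,\delta(P,P')^D\le C\,\En(P\cup P').
\end{equation}

For a pad $W$, let $Y_W^i$ be the value of $\psi$ at that ancestor of the random finest cube which is $i$ levels below $W$. Then $\|Y_W^j-Y_W^{j-1}\|_D^D\le2^{-jD}\En(W)$, and summation gives
\begin{equation}\label{eq:vert}
 \|Y_W-Y_W^i\|_D\le2^{-i}\En(W)^{1/D}.
\end{equation}

Let $W,W'$ be pads with $\ell(W')\in\{\ell(W),\ell(W)/2\}$ such that a face of $W'$ lies in a face of $W$. For $0\le i<T$, the cubes of side $2^{-i}\ell(W')$ in $W\cup W'$ belong to $V$. Call them cells, and let $\En_i$ be the energy of the edges between them. Join each cell of $W$ to each cell of $W'$ by changing one coordinate at a time, with the direction normal to the common face last. These paths stay in $W\cup W'$ and have at most $C2^i$ steps. There are at least $2^{2iD}$ of them, and each edge is used by at most $C2^{i(D+1)}$.

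By H\"older's inequality, the mean of $|\psi(Q)-\psi(Q')|^D$ over these pairs of cells is at most
\[
 C\,2^{-2iD}\,2^{i(D-1)}\,2^{i(D+1)}\,\En_i=C\En_i .
\]
With \eqref{eq:vert} this gives $\delta(W,W')^D\le C\En_i+C2^{-iD}\En(W\cup W')$. Summing over $i$, we get
\begin{equation}\label{eq:pads}
 T\,\delta(W,W')^D\le C\,\En(W\cup W').
\end{equation}
For $D\ge2$ this is \eqref{eq:link}.

For $D=1$, \eqref{eq:pads} applies to consecutive pads of a block $P$. By the triangle inequality, $\delta(W,W')\le C\En(P)/T$ for any two pads of $P$, equal or not. The two pads of a mirror pair are joined by an edge, and \eqref{eq:vert} with $i=0$ gives
\[
 \delta(W,W')\le\En(W)+\En(W')+|\psi(W)-\psi(W')|.
\]
Summed over the $T-3$ mirror pairs, the right-hand sides total at most $\En(P\cup P')$. One pair thus has $\delta(W,W')\le\En(P\cup P')/(T-3)$. Passing through this pair and averaging over the pads of $P$ and $P'$ proves \eqref{eq:link}.

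Now let $P_0,\dots,P_T$ be the blocks along a uniformly random path from the root of the binary tree to depth $T$. Given the path, sample $Y_t=Y_{P_t}$ independently, and put $a_t=\|Y_t-Y_{t-1}\|_D$. Each edge is counted for at most three parent--child pairs, so \eqref{eq:link} gives $\sum_t2^ta_t^D\le C\En/T$. Since $\|Y_T-Y_t\|_D\le\sum_{s>t}a_s$, Young's inequality for convolution with the sequence $2^{-j/D}$ yields
\begin{equation}\label{eq:hardy}
 \sum_{t=0}^{T-1}2^t\|Y_T-Y_t\|_D^D\le C\sum_{s=1}^T2^sa_s^D\le C\En/T .
\end{equation}

Given $P_t$ and $Y_t$ with $t<T$, the variable $Y_T$ is the value of $\psi$ at a uniformly random one of $2^{T-t}\nu$ cubes. At most $k(2^{L+1}\rho+1)^n\le Ck(1+kN\rho^n)$ cubes have $\psi$ within distance $\rho$ of $Y_t$. Hence
\[
 \mathbb P(|Y_T-Y_t|\le\rho)\le Ck/\nu+Ck^22^t\rho^n .
\]
For large $T$ and $\rho=c(k^22^t)^{-1/n}$ this is at most $1/2$. Inserting the resulting lower bound into \eqref{eq:hardy}, we obtain
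\begin{equation}\label{eq:Elow}
 \En\ge c\,T\,k^{-2D/n}\sum_{t=0}^{T-1}2^{-t(D/n-1)} .
\end{equation}

If $n=D$, the sums in \eqref{eq:Eup} and \eqref{eq:Elow} are $L+1\le CT$ and $T$. If $n<D$, the first is at most $2$ and the second is at least $1$. In both cases
\[
 T\le Ck^{2D+1}(k^D+\log T),
\]
and so $k\ge cT^{1/(3D+1)}$. Since $\log N\le CT$, Theorem~\ref{thm:lower} follows. \qed

\section{Conclusions}

For every point set in $\R^D$ there is an evenly loaded layout on the uniform tree of dimension $D+1$ under which all matrices of adaptive rank $k$ have uniform rank $O(k)$. A complete tree, equal loads, communication within levels and a fixed stencil are therefore compatible with linear evaluation cost for all distributions. For the kernel $1/\|x-x'\|$ with entrywise relative accuracy, $D+1$ is the least dimension in which this is possible with bounded ranks.

We have not optimized $C_0$, and the value that the proof gives is far too large for computation. Finding a layout with a moderate constant at a cost comparable to that of sorting remains open, as does the exact growth of the rank in dimension $D$.

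\end{document}
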